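\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}

\title{On Classifying Functions of Finite Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether successive observations of a binary function of a stationary
irreducible finite Markov chain reveal if the observed process is finitarily
Markovian. They do if the chain has at most four states, and they do not if it
may have five. When the two symbols label different numbers of states, at least
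two each, classification fails on every neighborhood inside a nonempty open set
of positive transition matrices. If a rational transition matrix is given
exactly, the property is decidable for five states and undecidable for twenty.
\end{abstract}

\section{Introduction and Statement of Results}

Let $\cE$ be the set of stationary and ergodic binary processes $\{X_n\}$, taken
to be two sided, and write $X_m^n=(X_m,\dots,X_n)$. A {\it rule} is a sequence of
functions $g_n:\{0,1\}^n\to\{YES,NO\}$. It {\it accepts} a process in probability if
$$
\lim_{n\to\infty}P(g_n(X_1^n)=YES)=1,
$$
and it accepts it pointwise if almost surely $g_n(X_1^n)=YES$ for all large $n$.
With $NO$ in place of $YES$ we say that it {\it rejects} the process. A
{\it classification} for a class $\mathcal{G}\subseteq\cE$, in either sense, is a
rule which accepts every member of $\mathcal{G}$ and rejects every other member
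of $\cE$.

Bailey (1976) showed that the mixing Markov chains of unrestricted order have no
classification. Morvai and Weiss (2005) proved this, even in probability, for the
class $\cM$ of all stationary and ergodic Markov chains of finite order, and for
the following larger class. For a word $w$ of length $|w|$ put
$p(w)=P(X_1^{|w|}=w)$.

\bigskip
\noindent
{\bf Definition:} A word $w$ with $p(w)>0$ is a {\it memory word} if
$p(uw1)/p(uw)$ has the same value for all words $u$ with $p(uw)>0$. A process in
$\cE$ is {\it finitarily Markovian} if its past $X_{-\infty}^{-1}$ almost surely
ends in a memory word.

\bigskip
Whether one given word is a memory word can be tested, see Morvai and Weiss
(2007). The proof that the whole class cannot be classified alternates between
Markov chains of growing order and processes of zero entropy. The examples which
illustrate the class in Morvai and Weiss (2005) are much simpler: they are
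functions of a Markov chain. This suggests a question which does not seem to have
been considered. {\it If the process is known to be a function of a Markov chain
with a given finite number of states, can one learn from the observations whether
it is finitarily Markovian?}

Let $\cH_s$ be the class of processes $X_n=f(M_n)$, where $\{M_n\}$ is a
stationary irreducible Markov chain, possibly periodic, on a set $S$ of at most
$s$ states, and $f:S\to\{0,1\}$. Let $\cH=\bigcup_s\cH_s$, and let $\cF_s$ consist
of the finitarily Markovian members of $\cH_s$. We write $S_a=f^{-1}(a)$, denote
the transition matrix by $Q$, and denote its $S_a\times S_b$ block by $Q_{ab}$.

Earlier work points to a positive answer. Membership in $\cH_s$ can be tested,
see Kieffer (1993) and Section 5.6.2 of Ryabko (2019). Holland (1968)
characterized the Markov chains in $\cH_s$, Boyle and Petersen (2011) bounded
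their order in terms of $s$, and B\'eal {\it et al.} (2026) lowered the bound to
$\binom s2$. So the Markov property is expressed by finitely many equations in the
transition probabilities. The first of the next two examples shows that the
finitarily Markovian property is different. Both are verified in Section 2.

\begin{example}\label{ex1}
Fix $0<t<1$. The states $\mathsf A_0,\mathsf A_1$ have label $0$ and the states
$\mathsf B_0,\mathsf B_1,\mathsf B_2$ have label $1$. In this order of the states, let
$$
Q=\begin{pmatrix}
1/3&0&2/3&0&0\\
0&2/3&0&1/3&0\\
1/2&0&(1-t)/2&t/2&0\\
0&1/2&0&(1-t)/2&t/2\\
1/4&1/4&t/2&0&(1-t)/2
\end{pmatrix}.
$$
The angle $\theta=\arg(1-t+te^{2\pi i/3})$ increases from $0$ to $2\pi/3$ with $t$.
The process is finitarily Markovian if and only if $\theta/\pi$ is a rational
number whose denominator in lowest terms is even.
\end{example}

\begin{example}\label{ex2}
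Let $K_{zz'}=2/3$ if $z=z'$ and $K_{zz'}=1/3$ otherwise, for $z,z'\in\{0,1\}$. The
states are the four pairs $(z,a)$, the label of $(z,a)$ is $a$, and the chain moves
from $(z,a)$ to $(z',b)$ with probability $K_{zz'}K_{z'b}$. This process, a two
state chain seen through noise, is not finitarily Markovian.
\end{example}

The answer to the question changes between four and five states.

\begin{theorem}\label{thm1}
If $s\le4$ then $\cF_s$ has a pointwise classification. If $s\ge5$ then $\cF_s$
has no classification, even in probability. Indeed, if a rule accepts in
probability all the finitarily Markovian processes of Example~\ref{ex1}, then some
process of Example~\ref{ex1} is not finitarily Markovian and satisfies
\begin{equation}\label{fooled}
\limsup_{n\to\infty}P(g_n(X_1^n)=YES)=1.
\end{equation}
\end{theorem}

The last assertion contains Corollary 2 of Morvai and Weiss (2005), the
impossibility of classifying the finitarily Markovian processes. In that paper one
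construction disposes of both $\cM$ and the finitarily Markovian class. Among
functions of finite chains the two problems have opposite answers. The positive one
follows quickly from the known bound on the order, and we record it for comparison.

\begin{theorem}\label{thm2}
For every $s$ the class $\cM\cap\cH_s$ has a pointwise classification. There is
also a single rule which accepts pointwise every process in $\cM\cap\cH$ and
rejects pointwise every process in $\cH\setminus\cM$.
\end{theorem}

One might attribute the failure in Example~\ref{ex1} to its zeros or its symmetry.
Our next theorem determines the labelings for which such a failure survives all
small perturbations. Fix a labeling with $|S_0|=k$ and $|S_1|=m$, where $k\le m$.
If $k\le1$ the process is constant or a renewal process, so we assume $k\ge2$. Let
$\Delta$ be the set of stochastic matrices on $S$ with all entries positive, an
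open subset of an affine space. Let $\Phi$ be the set of those $Q\in\Delta$ whose
process is finitarily Markovian. We always list the eigenvalues
$\lambda_1,\lambda_2,\dots$ of a matrix with multiplicity, by decreasing modulus.

\begin{theorem}\label{thm3}
Let $2\le k\le m$.
\begin{itemize}
\item[(a)] The set $\Phi$ is of first category and has Lebesgue measure zero.
\item[(b)] If $k=m$ then $\Phi$ is nowhere dense. If $k<m$ then $\Phi$ is nowhere
dense in the open set where $|\lambda_k(Q_{11})|>|\lambda_{k+1}(Q_{11})|$.
\item[(c)] If $k<m$ then $\Phi$ is dense in a nonempty open set $O\subseteq\Delta$.
For $k=2$, $m=3$ one can take for $O$ the set of all $Q\in\Delta$ such that
$Q_{11}$ has a nonreal eigenvalue.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor1}
Let $2\le k<m$ and let $U$ be a nonempty open subset of $O$. Suppose that a rule
accepts in probability the process of every $Q\in U\cap\Phi$. Then for all
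$Q\in U$ outside a set of first category, the process is not finitarily Markovian
and yet (\ref{fooled}) holds.
\end{corollary}

\begin{remark}
So on $O$ it does not help to know the labeling, and every transition probability
to any fixed precision. Slow mixing plays no role either. The set $O$ which we
construct comes arbitrarily close to a positive matrix with equal rows, whose
process is fair coin tossing.
\end{remark}

The errors are typical in the sense of category, but they can be confined to a set
of measure zero. Cover (1973) found such a rule for deciding whether the mean of a
random variable is rational.

\begin{corollary}\label{cor2}
There is a rule which accepts pointwise every finitarily Markovian process in
$\cH$ and which, for all $2\le k\le m$, rejects pointwise the process of Lebesgue
almost every $Q\in\Delta$.
\end{corollary}

Finally, suppose that we are given the transition matrix itself.

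\begin{theorem}\label{thm4}
Consider the problem of deciding, from a labeling and an irreducible $s\times s$
stochastic matrix with rational entries, whether the process is finitarily
Markovian. For $s\le5$ there is an algorithm which solves it. For each $s\ge20$
there is none, even if all the entries are positive.
\end{theorem}

\begin{remark}
We do not settle decidability for $6\le s\le19$. For five states, parts (b) and (c)
of Theorem~\ref{thm3} cover all matrices except those where the last two
eigenvalues of $Q_{11}$ are real and of equal modulus. For $3\le k<m$ we do not
determine the largest open set in which $\Phi$ is dense.
\end{remark}

\section{Proofs}

We identify a process with its function $p$, and use the distance
$$
d(p,q)=\sum_{|w|\ge1}4^{-|w|}|p(w)-q(w)|.
$$
A state can be {\it split} into two copies with the same label and the same
outgoing transitions, each copy receiving half of every incoming transition. This
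does not change the process, and it preserves irreducibility, positivity and
rationality.

We recall some standard linear algebra, cf.\ Gilbert (1959) and Boyle and
Petersen (2011).

\bigskip
\noindent
{\bf Definition:} The {\it rank} $r(w)$ of a nonempty word $w$ is the rank of the
matrix $(p(uwv))_{u,v}$, where $u$ and $v$ run over all words, including the empty
one.

\bigskip
Thus $r(w)=0$ exactly when $p(w)=0$, and $r(uwv)\le r(w)$. The set of processes
with $r(w)\le j$ is closed, since it is defined by the vanishing of minors.

Let the process be in $\cH_s$. For $w=w_1\dots w_n$ put
$Q_w=Q_{w_1w_2}\cdots Q_{w_{n-1}w_n}$, which is the identity when $n=1$. Define
row vectors $\alpha^a_u$ and column vectors $\beta^a_v$, indexed by $i\in S_a$, by
$$
\alpha_u^a(i)=P(X_{-|u|}^{-1}=u,\,M_0=i),\qquad
\beta_v^a(i)=P(X_1^{|v|}=v\,|\,M_0=i).
$$
For all letters $a,b$ and every word $w$ which begins with $a$ and ends with $b$,
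\begin{equation}\label{rep}
p(uwv)=\alpha_u^aQ_w\beta_v^b,\qquad
\alpha_u^aQ_{ab}=\alpha_{ua}^b,\qquad
Q_{ab}\beta_v^b=\beta_{bv}^a.
\end{equation}
In particular $r(w)$ is at most the rank of $Q_w$. Put
$\beta_v=(\beta_v^0,\beta_v^1)\in\R^S$. Since $\beta_{bv}$ is a linear function of
$\beta_v$, the spans of $\{\beta_v:|v|\le j\}$ increase strictly with $j$ until
they become constant. So the $\beta_v$ with $|v|\le s$ span all the others. The
same is true of the vectors $(\alpha_u^0,\alpha_u^1)$.

Let $L_a$ be the span of the $\alpha_u^a$, let $N_a$ be the subspace of $L_a$
orthogonal to every $\beta_v^a$, and let $V_a=L_a/N_a$. By (\ref{rep}), $Q_w$
induces a linear map $\bar Q_w:V_a\to V_b$. The class of $\alpha$ in $V_b$ can be
identified with the function $v\mapsto\alpha\beta_v^b$. This identifies the image
of $\bar Q_w$ with the row space of $(p(uwv))_{u,v}$, and so
\begin{equation}\label{rank}
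r(w)=\operatorname{rank}\bar Q_w,\qquad r(a)=\dim V_a\le|S_a|.
\end{equation}

Holland's criterion says that the process is Markov exactly when all sufficiently
long words have rank at most one. Here is its finitary counterpart.

\begin{lemma}\label{lem1}
A process in $\cH$ is finitarily Markovian if and only if some word has rank one.
\end{lemma}
{\bf Proof:}
If $r(w)=1$ then $p(w)>0$ and $p(uwv)p(w)=p(uw)p(wv)$ for all $u,v$. Hence every
word $wv$ of positive probability is a memory word. By ergodicity the past almost
surely ends in such a word.

Conversely, let the process be in $\cF_s$. For almost every past $x$ the following
holds for all $v$ with $|v|\le s$: the limit
$$
q(v)=\lim_{n\to\infty}p(x_{-n}^{-1}v)/p(x_{-n}^{-1})
$$
exists, and if $q(v)>0$ then the sequence $xv$ ends in a memory word. Indeed,
$q(v)$ is the conditional probability that $v$ follows $x$, and by stationarity
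$X_{-\infty}^{|v|-1}$ almost surely ends in a memory word. Fix such an $x$. Choose
a nonempty suffix $w$ of $x$ so long that $wv$ ends in a memory word whenever
$|v|\le s$ and $q(v)>0$. We claim that
\begin{equation}\label{factor}
p(uwv)=p(uw)q(v)\qquad\mbox{for all $u$ and all $|v|\le s$.}
\end{equation}
This is clear for the empty word $v$. Assume it for some $v$ with $|v|<s$ and let
$a$ be a letter. If $p(uwv)=0$ then both sides of (\ref{factor}) vanish for $va$.
If $p(uwv)>0$ then $q(v)>0$, so the ratio $p(uwva)/p(uwv)$ does not depend on $u$.
Letting $uw$ run through the suffixes of $x$ we see that it equals $q(va)/q(v)$.
This gives (\ref{factor}) for $va$.

The columns with $|v|\le s$ span all the columns of $(p(uwv))_{u,v}$. Hence
$r(w)=1$, which proves Lemma~\ref{lem1}.

\begin{lemma}\label{lem2}
Let the process be in $\cH_s$.
\begin{itemize}
\item[(i)] If $r(0)\ge2$ and all the matrices $Q_{01^n0}$, $n\ge0$, are
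invertible, then the process is not finitarily Markovian.
\item[(ii)] If $r(0)=2$, then it is finitarily Markovian if and only if
$r(01^n0)=1$ for some $n\ge0$.
\item[(iii)] If $s\le4$, then it is finitarily Markovian if and only if some word
of length one or two has rank one.
\end{itemize}
\end{lemma}
{\bf Proof:}
We use Lemma~\ref{lem1} and (\ref{rank}). Suppose $p(0)>0$. A word of rank one
extends to a longer word $w$ of positive probability which begins and ends with
$0$, and then $r(w)=1$. The map $\bar Q_w$ is a product of maps
$\bar Q_{01^n0}:V_0\to V_0$.

In case (i) these maps are invertible, because an invertible matrix induces
invertible maps on its invariant subspaces and on their quotients. So
$r(w)=r(0)\ge2$, a contradiction. In case (ii) they act on a plane. If none of them
has rank one, then each is zero or invertible, and so is every product.

For (iii), suppose that no word of length one or two has rank one. Then the process
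is not constant, so $r(0)\ge2$ and $r(1)\ge2$. Since $r(0)+r(1)\le4$, both $V_0$
and $V_1$ are planes. Each of the four maps $\bar Q_{ab}$ is zero or invertible, so
no word has rank one. This proves Lemma~\ref{lem2}.

\bigskip
\noindent
{\bf Verification of the examples:}
In Example~\ref{ex2} each block $Q_{ab}=K\diag(K_{0b},K_{1b})$ is invertible. Also
$p(0)=1/2$, $p(00)=7/27$ and $p(000)=11/81$, so $p(0)p(000)\ne p(00)^2$ and
$r(0)=2$. Lemma~\ref{lem2}(i) applies.

In Example~\ref{ex1} the block $Q_{00}$ is invertible, and $r(0)=2$ because
$$
p(0)p(000)-p(00)^2=P(M_0=\mathsf A_0)P(M_0=\mathsf A_1)/9>0.
$$
Let $q_j$ be the probability that a binomial $(n,t)$ variable is congruent to $j$
modulo $3$. Then
$$
Q_{01^{n+1}0}=Q_{01}Q_{11}^nQ_{10}=2^{-n-1}
\begin{pmatrix}2/3&0\\0&1/3\end{pmatrix}
\begin{pmatrix}q_0+q_2/2&q_1+q_2/2\\q_2+q_1/2&q_0+q_1/2\end{pmatrix}.
$$
The last factor is stochastic, so its determinant is
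$$
q_0-(q_1+q_2)/2=\operatorname{Re}\,(1-t+te^{2\pi i/3})^n.
$$
If this never vanishes, Lemma~\ref{lem2}(i) applies. If it vanishes for some $n$,
then $r(01^{n+1}0)=1$, since this word has positive probability. So the process is
finitarily Markovian exactly when $\cos n\theta=0$ for some $n$, which is the
condition stated in Example~\ref{ex1}.

\bigskip
All our rules come from the next lemma. It adapts the method which Dembo and Peres
(1994) used for independent samples. Put
$$
\hat p_n(w)=\frac1n\,\#\{0\le i\le n-|w|:X_{i+1}^{i+|w|}=w\}.
$$

\begin{lemma}\label{lem3}
Let $\cA$ and $\cB$ be disjoint subsets of $\cH$, each a countable union of closed
subsets of $\cE$. Then some rule accepts pointwise every process in $\cA$, and
rejects pointwise every process in $\cB$ and every process in $\cE$ outside the
closure of $\cA$.
\end{lemma}
{\bf Proof:}
Write $\cA\cup\cB$ as a union of nonempty closed sets $\cC_1,\cC_2,\dots$, each
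contained in $\cA$ or in $\cB$. At time $n$ let $n'$ be the largest square not
exceeding $n$, and look for the least $j$ with
$$
d(\hat p_{n'},\cC_j)\le(n')^{-1/8}.
$$
Answer $YES$ if there is such a $j$ and $\cC_j\subseteq\cA$. Otherwise answer $NO$.

For every $p\in\cE$ the ergodic theorem gives $d(\hat p_n,p)\to0$ almost surely.
So the rule rejects every $p$ at positive distance from $\cA$. Now let
$p\in\cA\cup\cB$ and let $\cC_j$ be the first set which contains $p$. By
Lemma~\ref{lem5}(ii) in the Appendix, almost surely $j$ satisfies the inequality
for all large $n$. The finitely many earlier sets are at positive distance from
$p$, so eventually they do not. This proves Lemma~\ref{lem3}.

\bigskip
\noindent
{\bf Proof of Theorem~\ref{thm1}:}
By Lemma~\ref{lem5}(i), $\cH_s$ is closed in $\cE$. Let $s\le4$. By
Lemma~\ref{lem2}(iii), both $\cF_s$ and $\cH_s\setminus\cF_s$ are finite Boolean
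combinations of closed sets. In a metric space such a set is a countable union of
closed sets. Lemma~\ref{lem3}, applied to this pair, gives a classification.

In Example~\ref{ex1} the finitarily Markovian processes correspond to a countable
dense set of parameters $t$. If a rule accepts all of them in probability, then by
Lemma~\ref{lem6} in the Appendix (\ref{fooled}) holds on a dense $G_\delta$ subset
of $(0,1)$. Such a subset is uncountable, so it contains a parameter whose process
is not finitarily Markovian. This proves Theorem~\ref{thm1}.

\bigskip
\noindent
{\bf Proof of Theorem~\ref{thm2}:}
By Theorem 5.1 of B\'eal {\it et al.} (2026), a member of $\cH_s$ which is Markov
of some order is Markov of order $\binom s2$. (The earlier bound of Boyle and
Petersen would serve equally well.) Being Markov of order $j$ is a closed
condition, namely $p(uwv)p(w)=p(uw)p(wv)$ for all $u,v$ and all $|w|=j$. So
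$\cM\cap\cH_s$ is closed, and $\cH_s\setminus\cM$ is a countable union of closed
sets. Apply Lemma~\ref{lem3} to these two classes, and then to their unions over
$s$. This proves Theorem~\ref{thm2}.

\bigskip
For Theorem~\ref{thm3}(c) we must produce a word of rank one by an arbitrarily
small change of the matrix. We will lower the rank one unit at a time, each time by
adjusting the argument of a different eigenvalue. The next lemma makes one such
adjustment and leaves the remaining parameters free.

\begin{lemma}\label{lem4}
Let $W$ be an open subset of $\R^\ell\times(0,\pi)$, $\ell\ge0$, with points
$t=(t',\theta)$. Let a row $\xi$, a square matrix $C$, a column $\eta$ and a number
$\tau\ne0$, all real, depend smoothly on $t\in W$. Suppose that
$\tau e^{\pm i\theta}$ are simple eigenvalues of $C$ and that all other eigenvalues
have smaller modulus. Let $\Pi$ be the spectral projection for $\tau e^{i\theta}$,
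and suppose that $\xi\Pi\eta\ne0$ at some point of $W$.

Then there are an integer $n\ge1$ and a smooth function $\psi$ on a nonempty open
subset of $\R^\ell$ such that the graph $\theta=\psi(t')$ lies in $W$ and
$\xi C^n\eta=0$ on this graph.
\end{lemma}
{\bf Proof:}
We work on a small closed box centered at the given point. There
$\xi\Pi\eta=\rho e^{i\phi}$ with smooth $\rho>0$ and $\phi$. The real matrix
$D=\tau^{-1}C(I-\Pi-\bar\Pi)$ has spectral radius less than one. After shrinking
the box we have $\|D\|\le q<1$ on it, in a suitable operator norm. For $n\ge1$,
\begin{equation}\label{cosine}
\frac{\xi C^n\eta}{2\rho\tau^n}=\cos(n\theta+\phi)+e_n,\qquad
e_n=\frac{\xi D^n\eta}{2\rho}.
\end{equation}
The function $e_n$ and its first derivatives are $O(nq^{n-1})$, uniformly on the box.

Fix $t'$ at the center and let $\theta$ vary. For large $n$ we have $|e_n|<1/2$,
and the cosine takes both values $1$ and $-1$. So (\ref{cosine}) vanishes at an
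interior point. At this point $|\cos(n\theta+\phi)|<1/2$, hence
$|\sin(n\theta+\phi)|>1/2$. The derivative of (\ref{cosine}) with respect to
$\theta$ is
$$
-(n+\partial_\theta\phi)\sin(n\theta+\phi)+\partial_\theta e_n,
$$
which is not zero there if $n$ is large. The implicit function theorem gives
$\psi$, and this proves Lemma~\ref{lem4}.

\bigskip
We need three more tools. First, $\Lambda^jC$ denotes the matrix of the
$j\times j$ minors of $C$. It vanishes if $C$ has rank less than $j$, and it has
rank one if $C$ has rank $j$. We have $\Lambda^j(CC')=\Lambda^jC\,\Lambda^jC'$. For
square $C$, the eigenvalues of $\Lambda^jC$ are the products of $j$ eigenvalues of
$C$ with distinct indices. In particular
\begin{equation}\label{det}
\det Q_{01^{n+1}0}=(\Lambda^kQ_{01})(\Lambda^kQ_{11})^n(\Lambda^kQ_{10}).
\end{equation}
For any fixed nonzero complex matrix $\Pi$ of size $\binom mk$, the expression
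\begin{equation}\label{coef}
(\Lambda^kQ_{01})\,\Pi\,(\Lambda^kQ_{10})
\end{equation}
is a nonzero polynomial in the entries of $Q_{01}$ and $Q_{10}$. Indeed, suitable
matrices of zeros and ones pick out any entry of $\Pi$.

Second, we may ignore the row sums. Let $\Omega$ be the set of all matrices on $S$
with positive entries. For $Q\in\Omega$ put $Q^\sharp=\lambda^{-1}H^{-1}QH$, where
$\lambda$ is the Perron root and $H$ is the diagonal matrix formed from a right
Perron vector. This is a continuous map of $\Omega$ onto $\Delta$ which fixes each
point of $\Delta$. It changes the blocks only by a positive scalar and by a change
of basis in each of $\R^{S_0}$ and $\R^{S_1}$. Since $Q_j\to Q\in\Delta$ implies
$Q_j^\sharp\to Q$, we have:
\begin{itemize}
\item[$(*)$] If a property is preserved by $Q\mapsto Q^\sharp$ and holds on a
dense subset of an open set $U\subseteq\Omega$, then it holds on a dense subset of
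$U\cap\Delta$.
\end{itemize}

Third, arbitrary matrices can be placed inside positive ones, as is done in the
theory of probabilistic automata, cf.\ Turakainen (1969). Let $F_a$ be an
invertible rational matrix of size $|S_a|$ whose first column consists of ones and
whose other columns have sum zero. Every entry in the first row of $F_a^{-1}$ is
then $1/|S_a|$. Given matrices $T_{ab}$ of size $|S_a|\times|S_b|$, form the matrix
on $S$ with blocks
\begin{equation}\label{embed}
F_aT_{ab}F_b^{-1}.
\end{equation}
We write $c\oplus E$ for the block diagonal matrix with the number $c$ in its upper
left corner, followed by the possibly rectangular block $E$. If
$T_{ab}=\frac12\oplus0$ for all $a,b$, then (\ref{embed}) gives the matrix
$Q^*\in\Delta$ whose entries in the columns of $S_b$ all equal $1/(2|S_b|)$. So
(\ref{embed}) gives a positive matrix whenever every $T_{ab}$ is close to
$\frac12\oplus0$.

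\bigskip
\noindent
{\bf Proof of Theorem~\ref{thm3}:}
(a) Fix a word $w$. The $2\times2$ minors of $(p(uwv))_{u,v}$ are rational
functions of $Q\in\Delta$. By splitting states in Example~\ref{ex2} we get a point
of $\Delta$ at which $r(w)\ge2$, so these functions do not all vanish identically.
Hence $\{Q\in\Delta:r(w)\le1\}$ is closed, nowhere dense and of measure zero. By
Lemma~\ref{lem1}, $\Phi$ is the union of these sets.

\medskip
(b) As $k\le m$, each $\det Q_{01^n0}$ is a nonzero polynomial on $\Omega$. By
$(*)$ it is nonzero on an open dense subset of $\Delta$. By the proof of (a),
$r(0)\ge2$ on an open dense subset. In view of Lemma~\ref{lem2}(i), it is enough to
find a dense set of points of the region in question, each with a neighborhood on
which all but finitely many of these determinants have no zero.

If $k=m$, take the points where $\det Q_{0110}\ne0$. Near such a point $Q_{01}$,
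$Q_{11}$ and $Q_{10}$ are invertible. If $k<m$ and
$|\lambda_k(Q_{11})|>|\lambda_{k+1}(Q_{11})|$, then $\Lambda^kQ_{11}$ has a simple
eigenvalue $\mu$ of strictly largest modulus. Let $\Pi$ be its spectral projection.
By (\ref{det}), $\mu^{-n}\det Q_{01^{n+1}0}$ converges locally uniformly to
(\ref{coef}). Take the points where this limit is not zero. They are dense, as one
sees by varying $Q_{01}$ and $Q_{10}$ and using $(*)$.

\medskip
(c) Let $j\ge2$. Say that a real square matrix $C$ {\it rotates at level} $j$ if
its eigenvalues can be listed so that
$$
|\lambda_{j-1}|>|\lambda_j|,\qquad\lambda_{j+1}=\bar\lambda_j,\qquad
\operatorname{Im}\lambda_j>0,\qquad|\lambda_{j+1}|>|\lambda_{j+2}|,
$$
the last condition being omitted if $C$ has size $j+1$. This is an open condition,
and the angle $\theta=\arg\lambda_j\in(0,\pi)$ is a smooth function of $C$. The
number $\tau=\lambda_1\cdots\lambda_{j-1}|\lambda_j|$ is real, nonzero and smooth.
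The numbers $\tau e^{\pm i\theta}$ are simple eigenvalues of $\Lambda^jC$, and its
other eigenvalues have smaller modulus, as Lemma~\ref{lem4} requires.

Put $C_k=Q_{11}$. For $2\le j<k$ put $C_j=Q_{00}$ if $j$ is even and
$C_j=Q_{010}$ if $j$ is odd. Let $\tilde O$ be the open set of those $Q\in\Omega$
for which $C_j$ rotates at level $j$ for every $2\le j\le k$. Call the angles
$\theta_2,\dots,\theta_k$, and let $O=\tilde O\cap\Delta$. For $k=2$, $m=3$ this is
the set named in the theorem, by Perron's theorem. (The idea of placing a complex
pair at every level comes from work on dominated splittings, see Bonatti, D\'\i az
and Pujals (2003).)

To see that $O$ is not empty, use (\ref{embed}) with
$T_{ab}=\frac12\oplus\epsilon E_{ab}$. Then $Q_{00}$, $Q_{010}$ and $Q_{11}$ are
similar to
$$
\tfrac12\oplus\epsilon E_{00},\qquad
\tfrac14\oplus\epsilon^2E_{01}E_{10},\qquad
\tfrac12\oplus\epsilon E_{11}.
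$$
The matrices $E_{00}$, $E_{01}E_{10}$ and $E_{11}$ can be prescribed freely. The
pairs of positions $(j,j+1)$ required of any one matrix are disjoint, and they fit
within its size because $k<m$. So suitable block diagonal choices, made of scaled
plane rotations and scalars with distinct moduli, give $Q\in\tilde O$ for all small
$\epsilon>0$. Then $Q^\sharp\in O$, and $Q^\sharp\to Q^*$ as $\epsilon\to0$.

Next we check that each of the following conditions holds on an open dense subset
of $\tilde O$.
\begin{itemize}
\item[(G1)] The differential of $Q\mapsto(\theta_2,\dots,\theta_k)$ is onto.
\item[(G2)] For $2\le j<k$, the matrices $\Lambda^jQ_w$, where $w$ begins and ends
with $0$, span all real square matrices of size $\binom kj$.
\item[(G3)] The number (\ref{coef}) is not zero when $\Pi$ is the spectral
projection of $\Lambda^kQ_{11}$ for $\tau e^{i\theta_k}$.
\end{itemize}
Condition (G1) holds whenever $Q_{01}$ has rank $k$. In that case the differential
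of $Q\mapsto(Q_{00},Q_{01}Q_{10},Q_{11})$ is onto. Moreover, let $\lambda$ be a
simple nonreal eigenvalue of a real matrix, with projection $\Pi_\lambda$. Adding
$2\operatorname{Re}((e^{i\delta}-1)\lambda\Pi_\lambda)$ to the matrix turns
$\lambda$ and $\bar\lambda$ through the angles $\pm\delta$ and leaves the other
eigenvalues fixed. So the angles can be varied independently.

Condition (G2) holds whenever the matrices
$$
(\Lambda^jQ_{00})^h(\Lambda^jQ_{010})(\Lambda^jQ_{00})^l,\qquad 0\le h,l<\tbinom kj,
$$
form a basis, and this is the nonvanishing of a polynomial in $Q$. To see that the
polynomial is not identically zero, let $Q_{00}$ be diagonal with distinct primes
on the diagonal, and let $Q_{010}$ have no vanishing minor. Then $\Lambda^jQ_{00}$
is diagonal with distinct entries, so the listed powers of it span the diagonal
matrices. Hence every matrix with a single nonzero entry lies in the span.

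For (G3), keep $Q_{11}$ fixed and vary $Q_{01}$ and $Q_{10}$.

Now let $U$ be any nonempty open subset of $\tilde O$ on which the three conditions
hold. We prove the following for $j=k,k-1,\dots,1$.
\begin{itemize}
\item[$(I_j)$] There are a nonempty open set $W\subseteq\R^{j-1}$, a smooth map
$\sigma:W\to U$ and a word $w$ beginning and ending with $0$ such that
$$
\theta_l(\sigma(t_2,\dots,t_j))=t_l\qquad(2\le l\le j),
$$
and $Q_w$ has rank at most $j$ for every $Q\in\sigma(W)$.
\end{itemize}
For $j=1$ the set $W$ is a single point.

The statement $(I_k)$ holds with $w=0$, by (G1) and the implicit function theorem.
Apply Lemma~\ref{lem4} along $\sigma$ to the right side of (\ref{det}), with
$\theta=t_k$. This is allowed by (G3). On the resulting graph
$\det Q_{01^{n+1}0}=0$. Restricting $\sigma$ to the graph, which is parametrized by
$t_2,\dots,t_{k-1}$, we get $(I_{k-1})$.

Assume $(I_j)$ for some $2\le j<k$. If $\Lambda^jQ_w$ vanishes on all of
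$\sigma(W)$, we get $(I_{j-1})$ by fixing $t_j$. Otherwise shrink $W$ so that one
fixed entry of $\Lambda^jQ_w$ is never zero. This matrix then has rank one, and
$$
\Lambda^jQ_w=\eta_0\xi_0
$$
with a nonzero column $\eta_0$ and a nonzero row $\xi_0$, both real and smooth on
$W$. Let $\Pi$ be the spectral projection of $\Lambda^jC_j$ for
$\tau e^{i\theta_j}$. At one point of $W$ write $\Pi=xy$, where $x$ is a column and
$y$ is a row. By (G2) there are words $u$ and $v$, beginning and ending with $0$,
such that at this point
$$
\xi_0(\Lambda^jQ_u)x\ne0\qquad\mbox{and}\qquad y(\Lambda^jQ_v)\eta_0\ne0.
$$
So Lemma~\ref{lem4} applies to $\xi=\xi_0\Lambda^jQ_u$, $C=\Lambda^jC_j$ and
$\eta=(\Lambda^jQ_v)\eta_0$, with $\theta=t_j$. On the graph which it provides,
$$
\Lambda^j(Q_wQ_uC_j^nQ_vQ_w)=\eta_0\,(\xi C^n\eta)\,\xi_0=0.
$$
The product $Q_wQ_uC_j^nQ_vQ_w$ is $Q_{w'}$ for a word $w'$ which begins and ends
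with $0$, and on the graph it has rank at most $j-1$. This gives $(I_{j-1})$.

By $(I_1)$, the matrices for which some $Q_w$ has rank at most one are dense in
$\tilde O$. By $(*)$ they are dense in $O$. For $Q\in\Delta$ every word has positive
probability, so such a word has $r(w)=1$, and $Q\in\Phi$ by Lemma~\ref{lem1}. This
proves Theorem~\ref{thm3}.

\bigskip
\noindent
{\bf Proof of Corollaries~\ref{cor1} and~\ref{cor2}:}
Corollary~\ref{cor1} follows from parts (a) and (c) of Theorem~\ref{thm3} and
Lemma~\ref{lem6}. For Corollary~\ref{cor2} let $\cA=\bigcup_s\cF_s$. By
Lemma~\ref{lem1} this is the union of the sets $\cH_s\cap\{r(w)=1\}$, so it is a
countable union of closed sets. For each $k,m$ choose countably many compact
subsets of $\Delta\setminus\Phi$ which cover almost all of $\Delta$. Let $\cB$ be
the union of their images in $\cE$, and apply Lemma~\ref{lem3}.

\bigskip
\noindent
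{\bf Proof of Theorem~\ref{thm4}:}
Let $s\le5$. Mignotte, Shorey and Tijdeman (1984) and Vereshchagin (1985) proved
that it is decidable whether a rational linear recurrence sequence of order at most
three has a zero term. We reduce our problem to this one.

The spaces $V_a$ and the maps $\bar Q_{ab}$ can be computed by rational linear
algebra, using words of length at most $s$. If $r(0)\le1$ or $r(1)\le1$ the process
is finitarily Markovian. Otherwise, after exchanging the letters if necessary,
$r(0)=2$ and $r(1)\in\{2,3\}$. By Lemma~\ref{lem2}(ii) we must check whether
$r(00)=1$, and whether there is an $n\ge0$ with $p(01^{n+1}0)>0$ for which
$$
z_n=\det\bar Q_{01^{n+1}0}
=(\Lambda^2\bar Q_{01})(\Lambda^2\bar Q_{11})^n(\Lambda^2\bar Q_{10})
$$
vanishes. The first condition on $n$ depends only on the pattern of zeros of
$Q_{11}^n$. So it defines a computable finite union of single points and infinite
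arithmetic progressions. The matrix $\Lambda^2\bar Q_{11}$ has size at most three.
By the Cayley--Hamilton theorem, along each progression $z_n$ satisfies a rational
recurrence of order at most three. This gives the algorithm.

\medskip
For the negative part it is enough, by splitting states, to treat $s=20$. Neary
(2015) proved that Post's correspondence problem with five pairs is undecidable.
That is, given words $x_0,\dots,x_4,y_0,\dots,y_4$ over two letters, no algorithm
decides whether $x_{i_1}\cdots x_{i_n}=y_{i_1}\cdots y_{i_n}$ for some nonempty
sequence of indices. We use the encoding of Paterson (1970). Take the letters to be
the digits $1$ and $2$, let $\nu(x)$ be the value of $x$ in base three, and put
$$
A_i=\begin{pmatrix}3^{|x_i|}&0&0\\0&3^{|y_i|}&0\\\nu(x_i)&\nu(y_i)&1\end{pmatrix},
\qquad\eta=\begin{pmatrix}1\\-1\\0\end{pmatrix}.
$$
Then $(\nu(x),\nu(y),1)A_i=(\nu(xx_i),\nu(yy_i),1)$. Fix a first index $i_1$ and
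let $\xi=(\nu(x_{i_1}),\nu(y_{i_1}),1)$. A solution beginning with $i_1$ exists if
and only if
\begin{equation}\label{post}
\xi A\eta=0\quad\mbox{for some product $A$, possibly empty, of the matrices $A_i$.}
\end{equation}
We may assume $\xi\eta\ne0$. We will compute a rational $Q\in\Delta$, with $k=4$
and $m=16$, whose process is finitarily Markovian exactly when (\ref{post}) holds.
Doing this for each of the five values of $i_1$ completes the reduction.

Define matrices made of $3\times3$ blocks, indexed modulo $5$, as follows. Let
$E_{01}=(I,0,0,0,0)$. Let $E_{11}$ have the block $I$ in the positions $(i,i+1)$
and zero elsewhere. Let $E_{10}$ be the column of blocks $A_0,\dots,A_4$. Thus
$E_{01}E_{11}^nE_{10}=A_{n\bmod5}$. For $ab\ne00$ put
$T_{ab}=\frac12\oplus\epsilon E_{ab}$. The remaining block has to couple the two
summands, for otherwise the second would not affect the process. Put
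$$
T_{00}=YGZ,\qquad Y=1\oplus\eta,\qquad
G=\begin{pmatrix}t&\epsilon\\\epsilon&\epsilon\end{pmatrix},\qquad Z=1\oplus\xi,
$$
where $Y$ is $4\times2$ and $Z$ is $2\times4$. Let $\tilde Q$ be the matrix given
by (\ref{embed}).

The determinant $\det(I-\tilde Q)$ is an affine function of $t$ whose coefficients
are rational polynomials in $\epsilon$. At $\epsilon=0$ it equals $1/4-t/2$. Let
$t$ be its root. Then $t$ is rational for small rational $\epsilon$, and as
$\epsilon\to0$ we have $t\to1/2$ and $\tilde Q\to Q^*$. The eigenvalues of $Q^*$ are
$1,0,\dots,0$. So for all small $\epsilon>0$ the matrix $\tilde Q$ is positive, its
eigenvalue $1$ is the Perron root, and
$$
t>\epsilon,\qquad 4\epsilon^2|\xi A_0\eta|<|\xi\eta|.
$$
These conditions can be checked effectively, so we find such an $\epsilon$ by
trying $1/2,1/3,\dots$. The Perron vector can be taken rational, and so
$Q=\tilde Q^\sharp$ is a rational member of $\Delta$. After a change of basis in
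$\R^{S_0}$ and in $\R^{S_1}$, the formulas (\ref{rep}) hold with $T$ in place of
$Q$. We use these bases from now on.

Let $w$ be a word which begins and ends with $00$. Cutting the product $T_w$ at its
factors $T_{00}$ gives
\begin{equation}\label{cut}
T_w=Y\,(GD_1GD_2\cdots D_jG)\,Z,\qquad j\ge0.
\end{equation}
Each $D_i$ has the form $ZT_vY$, where $v$ begins and ends with $0$ and does not
contain $00$. The word $v=0$ is allowed. For such $v$,
$$
ZT_vY=\diag(c,\;c'\,\xi A\eta),
$$
where $c,c'>0$ and $A$ is a product of the $A_i$. Every product arises from some
$v$. If (\ref{post}) holds, then some $T_w$ has rank at most one. Since $p(w)>0$ we
get $r(w)=1$, and the process is finitarily Markovian.

Suppose that (\ref{post}) fails. Then the middle factor in (\ref{cut}) is always
invertible. We claim that the columns $Z\beta_v^0$, over all words $v$, span
$\R^2$, and that so do the rows $\alpha_u^0Y$. Let $J$ be the span of the columns.
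It is not zero, because $p(00)>0$. By (\ref{rep}) it is invariant under $DG$ and
$D'G$, where
$$
D=ZY=\diag(1,\xi\eta),\qquad D'=ZT_{010}Y=\diag(\tfrac14,\epsilon^2\xi A_0\eta).
$$
These two diagonal matrices are invertible and not proportional. If $J$ were a
line, then $DGJ=J=D'GJ$ would give $D'D^{-1}J=J$. So $J$ would be a coordinate
axis, and $GJ=D^{-1}J=J$. This is impossible, as $G$ has no zero entry. The span of
the rows is nonzero and invariant under right multiplication by $GD$ and $GD'$, and
the same argument applies to it.

It follows from (\ref{rep}) and (\ref{cut}) that $r(w)=2$ for every word $w$ which
begins and ends with $00$. Every word is contained in such a word, so no word has
rank one. By Lemma~\ref{lem1} the process is not finitarily Markovian. This proves
Theorem~\ref{thm4}.

\section{Appendix}

The two lemmas below contain routine facts, and no novelty is claimed for them.

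\begin{lemma}\label{lem5}
(i) The class $\cH_s$ is closed in $\cE$.

(ii) If $p\in\cH$, then almost surely $d(\hat p_n,p)\le n^{-1/8}$ for all
sufficiently large squares $n$.
\end{lemma}
{\bf Proof:}
(i) Let $p_j\in\cH_s$ converge to $p\in\cE$. Along a subsequence the state space
and the labeling are constant, and the transition matrices and stationary
distributions converge. So $p$ is a function of a stationary chain with at most $s$
states. Decomposing this chain into its recurrent classes writes $p$ as a convex
combination of members of $\cH_s$. Being ergodic, $p$ is one of them.

(ii) Let $\pi$ be the stationary distribution, and let $R_n(j)$ count the visits of
$M_0,\dots,M_{n-1}$ to the state $j$. By irreducibility the equation
$h-Qh=1_{\{j\}}-\pi_j$ has a solution $h$. Hence $R_n(j)-n\pi_j$ is a martingale
with bounded increments plus a bounded term, and its $L^2$ norm is $O(\sqrt n)$.

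Fix a word $w$ of length $l$ and let $I_i$ be the indicator of
$\{X_{i+1}^{i+l}=w\}$. Then
$$
\sum_{i=0}^{n-1}(I_i-p(w))=\sum_{i=0}^{n-1}(I_i-\beta_w(M_i))
+\sum_{j\in S}\beta_w(j)(R_n(j)-n\pi_j).
$$
The terms of the first sum on the right are bounded by one, and they are orthogonal
when their indices differ by at least $l$. So that sum has $L^2$ norm at most
$\sqrt{2ln}$. Also $n\hat p_n(w)$ differs from $\sum_{i<n}I_i$ by at most $l$.
Therefore $\|\hat p_n(w)-p(w)\|_2\le cl/\sqrt n$, where $c$ depends only on the
chain. Summing with the weights $4^{-l}$ gives $\|d(\hat p_n,p)\|_2=O(n^{-1/2})$,
and so
$$
P(d(\hat p_n,p)>n^{-1/8})=O(n^{-3/4}).
$$
This is summable over the squares, and the Borel--Cantelli lemma proves
Lemma~\ref{lem5}.

\begin{lemma}\label{lem6}
Let $U$ be an open subset of a finite dimensional affine space and let
$t\mapsto p_t$ be a continuous map from $U$ to $\cE$. If a rule accepts $p_t$ in
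probability for a dense set of $t$, then (\ref{fooled}) holds for a dense
$G_\delta$ set of $t$.
\end{lemma}
{\bf Proof:}
For each $n$ the probability $P_t(g_n(X_1^n)=YES)$ is continuous in $t$. The set
where (\ref{fooled}) holds is
$$
\bigcap_{j\ge1}\bigcup_{n\ge j}\{t:P_t(g_n(X_1^n)=YES)>1-1/j\}.
$$
This is a $G_\delta$ set, and it contains the given dense set. This proves
Lemma~\ref{lem6}.

\end{document}
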